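\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Image}{\operatorname{Im}}
\newcommand{\iu}{\mathrm{i}}

\title{\bf Cluster Synchronization of Kuramoto Oscillators:\\
A Counterexample and a Short Proof of a Corrected Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oscillators in a network can split into clusters that each share one phase.
Tiberi, Favaretto, Innocenti, Bassett and Pasqualetti state that, when the
clusters have distinct frequencies on some time interval, a Kuramoto network
has such a solution if and only if the nodes of each cluster have equal
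natural frequencies and receive equal total weight from every other cluster.
This theorem cannot be proved at full strength, because its ``only if'' part
is false: an unweighted star with four nodes is a counterexample. We give a
short proof of a corrected theorem for directed networks with real weights.
The two conditions are always sufficient. They are necessary if a set of
synchronized initial states of positive measure stays synchronized. They are
also necessary for a single synchronized solution, under the original
assumption when there are two clusters, and under a stronger, explicit
frequency gap for any number of clusters. Finally, under the original
assumption, with three clusters only the weight condition can fail, and only
along a mirror solution, while with four clusters both conditions can fail.
\end{abstract}

\section{Introduction}
Many oscillator networks, from neural circuits to power grids, can
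synchronize in groups rather than as a whole. To predict or to impose such a
pattern, one needs to know what it requires of the network.

For Kuramoto oscillators, the main theorem of Tiberi et al.\
\cite[Theorem~3.1]{Tiberi} answers with two linear conditions, one on the
weights and one on the natural frequencies. It asserts that they are
equivalent to the existence of one cluster-synchronized solution, provided
the clusters have distinct frequencies during some interval of time
(Assumption (A1) below). We show that this equivalence is false for three or
more clusters, and we prove a corrected version by a simpler argument.

\medskip\noindent
\textbf{Related work}
The weight condition says that the partition is externally equitable
\cite{Schaub}. Such partitions characterize the synchrony subspaces that are
invariant under classes of difference-coupled vector fields; see
\cite[Theorem~3.13]{NSS} and, for weighted networks, \cite{AD}. The stability
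analysis in \cite{Menara} uses the two conditions to obtain invariance, and
that use is correct.

Necessity along a single solution is a question of linear independence of the
coupling terms. This reduction appears in \cite{Tiberi}, where independence
is then argued by comparing derivatives of high order. Kovalenko et al.\
\cite{Kovalenko} prove necessity for identical units with general couplings
by taking independence as a hypothesis, and they list ways in which it can
fail. For the frustrated Kuramoto model, Kirkland and Severini \cite{KS} prove
sufficiency by lifting a solution of the quotient network, treat two
clusters, and find phase-locked patterns that are not equitable. Our arguments
for sufficiency and for two clusters are essentially theirs. The cancellation
in our first counterexample is the anti-synchrony mechanism of \cite{NSS,AD},
here with unequal natural frequencies. Our argument under a frequency gap
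combines two classical ideas: the near orthogonality of exponentials with
separated frequencies (compare \cite{Ingham}) and diagonal dominance.

\medskip\noindent
\textbf{Paper contributions}
First, we prove the corrected criterion, Theorem~\ref{thm:main}. Its
necessity part covers (a) a positive-measure set of synchronized solutions,
(b) one solution with two clusters under (A1), and (c) one solution with any
number of clusters under a quantitative strengthening (A2) of (A1). Cases (a)
and (b) are close to the known results above; the main addition is (c). The
proof obtains both conditions at once from one first-order identity. It uses
no higher derivatives, and it proves linear independence instead of assuming
it.

Second, we determine for each number of clusters which of the two conditions
(A1) does force. It forces both for two clusters, only the frequency condition
for three, and neither for four or more. We are not aware of an earlier
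counterexample under (A1).

\medskip\noindent
\textbf{Paper organization}
Section~\ref{sec:setup} fixes the model and introduces the four-node star.
Section~\ref{sec:conditions} proves the corrected criterion and refutes the
original one. Section~\ref{sec:more}, which is not needed for either purpose,
examines (A1) for three or more clusters. Section~\ref{sec:conclusion}
summarizes what is and is not proved.

\section{Problem setup and preliminary notions}\label{sec:setup}
We use the setting of \cite{Tiberi}. The phases
$\theta_1,\dots,\theta_n\in\real$ obey
\begin{equation}\label{eq:model}
  \dot\theta_i=f_i(\theta):=\omega_i+\sum_{k=1}^n a_{ik}\sin(\theta_k-\theta_i),
\end{equation}
with natural frequencies $\omega_i\in\real$ and weights $a_{ik}\in\real$. The
vector field is analytic and globally Lipschitz, so solutions are unique,
analytic and defined for all times. In \cite{Tiberi} the underlying digraph is
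strongly connected. Our proofs do not need this, and all our examples satisfy
it. Fix a partition $\mc P=\{\mc P_1,\dots,\mc P_m\}$ of $\{1,\dots,n\}$ into
$m\ge2$ nonempty clusters.

\begin{definition}\textbf{\emph{(Characteristic matrix)}}
The matrix $V_{\mc P}\in\real^{n\times m}$ has the indicator vector of
$\mc P_z$ as its $z$-th column.
\end{definition}

\begin{definition}\textbf{\emph{(Phase synchronization)}}
A solution of \eqref{eq:model} is \emph{synchronized} if
$\theta(t)=V_{\mc P}\varphi(t)$ for all $t\ge0$, where $\varphi(t)\in\real^m$
is the vector of \emph{cluster phases}. The partition is \emph{phase
synchronizable} if at least one solution is synchronized.
\end{definition}

Let $b_{iz}=\sum_{k\in\mc P_z}a_{ik}$ be the total weight that node $i$
receives from $\mc P_z$. Grouping the terms of \eqref{eq:model} by cluster
gives
\begin{equation}\label{eq:grouped}
  f_i(V_{\mc P}\varphi)=\omega_i+\sum_{z\ne\ell}b_{iz}\sin(\varphi_z-\varphi_\ell),
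  \qquad i\in\mc P_\ell .
\end{equation}

\begin{example}\label{ex:star}\textbf{\emph{(A mirror solution on a star)}}
Take the undirected star with center $1$, leaves $2,3,4$ and unit weights,
and let
\[
  \omega=(0,0,5,-5),\qquad \mc P=\{\{1,2\},\{3\},\{4\}\}.
\]
If $\dot x=5-\sin x$, then $\theta=(0,0,x,-x)$ solves \eqref{eq:model}, since
\[
  f(0,0,x,-x)=(\sin x-\sin x,\ 0,\ 5-\sin x,\ -5+\sin x).
\]
Hence $\mc P$ is phase synchronizable.
\end{example}

\section{Conditions for cluster synchronization}\label{sec:conditions}
We consider two assumptions on a solution. The first is that of
\cite{Tiberi}.
\begin{itemize}
\item[(A1)] For some ordering of the clusters,
  $\max_{i\in\mc P_1}\dot\theta_i>\dots>\max_{i\in\mc P_m}\dot\theta_i$
  throughout a time interval of positive length.
\end{itemize}
On a synchronized solution this reads $\dot\varphi_1>\dots>\dot\varphi_m$.
The second assumption, stated for synchronized solutions, also keeps each
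frequency away from the midpoint of any two others. For $\Omega\in\real^m$,
let
\[
  \gamma(\Omega)=\min\{\,|\Omega_p+\Omega_q-2\Omega_r| \;:\; p,q,r
  \text{ not all equal}\,\}.
\]
\begin{itemize}
\item[(A2)] There are $\Omega\in\real^m$, $\varepsilon\ge0$ and a time
  interval $I$ of length $T>0$ such that
  $|\dot\varphi_z-\Omega_z|\le\varepsilon$ on $I$ for all $z$, and
  $\gamma(\Omega)>4(m-1)(2\varepsilon+1/T)$.
\end{itemize}
Taking $q=r$ in the definition of $\gamma$ shows that (A2) implies (A1).

\begin{theorem}\label{thm:main}
\textbf{\emph{(Cluster synchronization, corrected)}}
Consider the conditions
\begin{itemize}
\item[(i)] $b_{iz}=b_{jz}$ for all $\ell$, all $i,j\in\mc P_\ell$ and all
  $z\ne\ell$;
\item[(ii)] $\omega_i=\omega_j$ for all $\ell$ and all $i,j\in\mc P_\ell$.
\end{itemize}
If both hold, then every solution starting in $\Image(V_{\mc P})$ is
synchronized, so $\mc P$ is phase synchronizable. Conversely, both hold in
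each of the following cases:
\begin{itemize}
\item[(a)] the solution starting at $V_{\mc P}\varphi$ is synchronized for
  all $\varphi$ in a subset of $\real^m$ of positive Lebesgue measure (for
  instance, $\Image(V_{\mc P})$ is invariant);
\item[(b)] $m=2$ and some synchronized solution satisfies (A1);
\item[(c)] some synchronized solution satisfies (A2).
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(Sufficiency)} By (i) and (ii), the right side of \eqref{eq:grouped} is
the same function $F_\ell(\varphi)$ for all $i\in\mc P_\ell$. If
$\dot\varphi=F(\varphi)$, then $V_{\mc P}\varphi$ solves \eqref{eq:model}, and
$\varphi(0)$ is arbitrary. Uniqueness gives the claim.

\smallskip
\emph{(Necessity)} Fix $i,j\in\mc P_\ell$, and put $c=\omega_i-\omega_j$,
$d_z=b_{iz}-b_{jz}$ and $x_z=\varphi_z-\varphi_\ell$. A synchronized solution
has $\dot\theta_i=\dot\theta_j$, which by \eqref{eq:grouped} means
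\begin{equation}\label{eq:relation}
  c+\sum_{z\ne\ell}d_z\sin x_z=0 .
\end{equation}
We must show that all coefficients in \eqref{eq:relation} vanish.

(a) If $d_z\ne0$, then, with the other coordinates of $\varphi$ fixed, at most
countably many values of $\varphi_z$ satisfy \eqref{eq:relation}. By Fubini's
theorem \eqref{eq:relation} holds only on a null set, contrary to the
hypothesis at $t=0$. So every $d_z$ is zero, and then $c=0$.

(b) The sum has one term, and $\sin x_z$ is not constant because
$\dot x_z\ne0$ on an interval. So $d_z=0$, and then $c=0$.

(c) Expand the sines, so that \eqref{eq:relation} becomes a linear relation
among the $2m-1$ functions $1$ and $e^{\pm\iu x_z}$, where $\iu=\sqrt{-1}$. If
it is nontrivial, divide it by a term whose coefficient has the largest
modulus:
\begin{equation}\label{eq:divided}
  1=\sum_{k=1}^{2m-2}\eta_k e^{\iu\psi_k(t)},\qquad |\eta_k|\le1 .
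\end{equation}
Up to sign, each $\psi_k$ is $x_p$, or $x_p+x_q$, or $x_p-x_q$ with $p\ne q$.
Each of these has the form $\varphi_p+\varphi_q-2\varphi_r$ with indices not
all equal. Hence $|\dot\psi_k-\nu_k|\le4\varepsilon$ on $I$ for a constant
$\nu_k$ with $|\nu_k|\ge\gamma(\Omega)$. Since $\dot\psi_ke^{\iu\psi_k}$ is the
derivative of $-\iu e^{\iu\psi_k}$,
\[
  \gamma(\Omega)\Big|\int_I e^{\iu\psi_k}\,dt\Big|
  \le\Big|\int_I\dot\psi_k e^{\iu\psi_k}\,dt\Big|+4\varepsilon T
  \le 2+4\varepsilon T .
\]
Integrating \eqref{eq:divided} over $I$ now gives
$\gamma(\Omega)\,T\le(2m-2)(2+4\varepsilon T)$, which contradicts (A2).
\end{proof}

\begin{remark}\label{rem:false}
\textbf{\emph{(Failure of the original statement)}}
Theorem~3.1 of \cite{Tiberi} asserts case (b) for every $m$. In
Example~\ref{ex:star} the partition is phase synchronizable, yet (i) fails
because $a_{13}=1$ and $a_{23}=0$. Moreover, every solution of that network
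satisfies
\[
  \dot\theta_3\ge4,\qquad |\dot\theta_1|\le3,\qquad |\dot\theta_2|\le1,
  \qquad \dot\theta_4\le-4
\]
at all times. So (A1) holds whichever solution and interval it is applied to,
and the assertion is false.

The step that fails in \cite{Tiberi} is the claim that, under (A1), a high
derivative of one of the functions $\dot x_z\cos x_z$ dominates the
corresponding derivatives of the others. For the cluster $\{1,2\}$ of
Example~\ref{ex:star} these functions are $\dot x\cos x$ and $-\dot x\cos x$,
whose derivatives of every order have equal modulus.
\end{remark}

Assumption (A2) can be guaranteed from the network data, with no knowledge of
the solution.

\begin{corollary}\label{cor:gap}
\textbf{\emph{(Separated natural frequencies)}}
Choose one node $i_\ell$ in each cluster $\mc P_\ell$, and let
$\Omega_\ell=\omega_{i_\ell}$ and
$K=\max_\ell\sum_{z\ne\ell}|b_{i_\ell z}|$. If $\gamma(\Omega)>8(m-1)K$, then
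$\mc P$ is phase synchronizable if and only if (i) and (ii) hold.
\end{corollary}

\begin{proof}
By \eqref{eq:grouped}, every synchronized solution has
$|\dot\varphi_\ell-\Omega_\ell|\le K$ for all $t\ge0$. It therefore satisfies
(A2) with $\varepsilon=K$ and $T$ large, and Theorem~\ref{thm:main} applies.
\end{proof}

Large pairwise gaps $|\Omega_p-\Omega_q|$ would not suffice here, since
Example~\ref{ex:star} works with $5$ replaced by any larger number.

\section{Synchronization of three or more clusters under (A1)}\label{sec:more}
For three clusters, the mirror motion of Example~\ref{ex:star} is the only
obstruction to the original statement.

\begin{theorem}\label{thm:three}\textbf{\emph{(Three clusters)}}
Let $m=3$, and let a synchronized solution satisfy
$\dot\varphi_1>\dot\varphi_2>\dot\varphi_3$ on an interval $I$ of positive
length. Then (ii) holds. Condition (i) holds as well, unless
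$\varphi_1+\varphi_3-2\varphi_2$ is constant on $I$ and belongs to
$\pi\mathbb Z$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:relation} is nontrivial for some $i,j\in\mc P_\ell$,
and write it as $c+d\sin x+d'\sin y=0$, where $x,y$ are the two differences
$x_z$. None of $\dot x$, $\dot y$, $\dot x-\dot y$ vanishes on $I$. Thus
$s=\sin x$ and $\sigma=\sin y$ are nonconstant, so $dd'\ne0$ and
\[
  \sigma=\alpha+\beta s,\qquad \alpha=-c/d',\qquad \beta=-d/d'\ne0 .
\]
We claim that $\alpha=0$ and $\beta=\pm1$. Suppose not. By
\eqref{eq:grouped},
\[
  \dot x=L(s)+\lambda\sin(y-x),\qquad \dot y=M(s)+\mu\sin(x-y),
\]
where $L,M$ are polynomials of degree at most one and $\lambda,\mu$ are
constants. Put $u=\cos x$ and $v=\cos y$. Differentiating
$\sigma=\alpha+\beta s$ gives $v\dot y=\beta u\dot x$, that is,
\begin{equation}\label{eq:biquadratic}
  \big[\mu s(1-\sigma^2)-\beta\lambda\sigma(1-s^2)\big]
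  -\beta L(s)\,u+M(s)\,v+(\beta\lambda s-\mu\sigma)\,uv=0 .
\end{equation}

We work in the field of quotients of real analytic functions on $I$, where
the nonconstant function $s$ is transcendental over $\real$. As polynomials in
$s$, both $u^2=1-s^2$ and $v^2=1-(\alpha+\beta s)^2$ have two simple roots.
Their root sets differ, because the only affine maps preserving $\{-1,1\}$ are
$s\mapsto\pm s$. So each of $u^2$, $v^2$, $u^2v^2$ has a simple root and is not
a square in $\real(s)$. Adjoining $u$ and $v$ therefore gives an extension of
$\real(s)$ of degree four, with basis $1,u,v,uv$, and all four coefficients in
\eqref{eq:biquadratic} vanish.

From $L=0$ and $\dot x\ne0$ we get $\lambda\ne0$. Then
$\mu\sigma=\beta\lambda s$ gives $\alpha=0$ and $\mu=\lambda$. The bracket now
equals $\lambda(1-\beta^2)s$, so $\beta=\pm1$. This contradiction proves the
claim.

In particular $c=0$, and (ii) follows. Furthermore,
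$\sin(x+y)\sin(x-y)=s^2-\sigma^2=0$ on $I$. As $x-y$ is strictly monotone,
continuity gives $\sin(x+y)=0$, so $x+y$ is a constant in $\pi\mathbb Z$. Then
$\dot x=-\dot y$, which forces $\ell=2$, and
$x+y=\varphi_1+\varphi_3-2\varphi_2$.
\end{proof}

One might hope to repair (A1) for all $m$ by requiring only that, on the
interval, no frequency equal the midpoint of two others. The next example
rules this out. It was suggested by the M\"obius structure of identical
oscillators with a common drive \cite{MMS}, but it is checked directly.

\begin{example}\label{ex:four}\textbf{\emph{(Failure of both conditions)}}
Take the undirected star with center $1$ and leaves $2,3,4,5$, and let
\[
  (a_{12},a_{13},a_{14},a_{15})=(1,2,2,1),\qquad
  \omega=(-1,0,4,4,-7),\qquad
  \mc P=\{\{1,2\},\{3\},\{4\},\{5\}\}.
\]
Both (i) and (ii) fail for the nodes $1$ and $2$. Let $x$ and $y$ solve
$\dot\xi=4-2\sin\xi$ with $x(0)=\pi/2$ and $y(0)=-\pi/2$, and put
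$w=\pi/2-x-y$. We show that $\theta=(0,0,x,y,w)$ solves \eqref{eq:model}.

Let $p=(x+y)/2$, $q=(x-y)/2$ and $h=2\cos q-\sin p$. Then
\[
  \dot p=4-2\sin p\cos q,\qquad \dot q=-2\cos p\sin q,\qquad
  \dot h=-2h\cos p\cos q .
\]
Since $h(0)=0$, we have $h=0$ at all times. Hence
\[
  2\sin x+2\sin y=4\sin p\cos q=2\sin^2p=1-\sin w .
\]
This is the equation of node $1$. It also gives
$\dot w=-8+2\sin x+2\sin y=-7-\sin w$, the equation of node $5$. The equations
of nodes $2,3,4$ hold by construction.

At $t=0$ the cluster frequencies are $0,2,6,-8$. They are distinct, and none
is the midpoint of two others. By continuity the same is true on an interval,
so in particular (A1) holds.
\end{example}

\begin{remark}\textbf{\emph{(More clusters)}}
Both examples extend to every larger $m$, using the signed weights that
\cite{Tiberi} allows. Add a cluster $\{k,k'\}$ with
$a_{k1}=a_{k'1}=a_{1k}=1$ and $a_{1k'}=-1$, equal initial phases, and a common
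natural frequency. The two new phases stay equal, and their effects on node
$1$ cancel. If the new natural frequency is large, the extended solution still
satisfies (A1). The step can be repeated.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The criterion of \cite{Tiberi} holds as stated for two clusters and is false
for every larger number. Its two conditions do characterize invariance of
$\Image(V_{\mc P})$ with no further assumption, and they characterize phase
synchronizability under the frequency gap of Corollary~\ref{cor:gap}. In both
cases necessity follows in a few lines from \eqref{eq:relation}. A control
design that enforces (i) and (ii), as in \cite{Tiberi}, still produces the
desired pattern. We have not optimized the constant in (A2), and we do not
characterize all phase synchronizable partitions in the absence of a frequency
gap.

\end{document}
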